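# On the Approximability of the Integer Airplane Problem with Symmetric Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Integer Airplane Problem (IPA) of Verweij, Aardal and Kant asks for a cheapest plan for moving $d$ types of cargo with an aircraft that can fly only prescribed loading configurations. We study how the achievable approximation ratio depends on the aircraft. We assume symmetric flying costs, and keep the original assumption that each type of cargo may be flown on its own. The configurations define a norm on $\mathbb R^d$. Let $\lambda\le\sqrt d$ be the projection constant of its dual, which is the value of a linear program.

For every fixed aircraft we give a randomised $O(\lambda+\log d)$-approximation algorithm, whatever the capacity and the number of sites. For every fixed aircraft we also show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm has ratio $\delta\lambda$, where $\delta>0$ is an absolute constant. Under this hypothesis the best ratio is therefore $\Theta(\lambda)$ whenever $\lambda\ge\log d$, and it is $\Theta(\sqrt d)$ for the worst aircraft.

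## 1 Introduction

Verweij, Aardal and Kant [VAK97] introduced IPA to find out how much is saved when different airplane parts share flights. Their approximation algorithm ships one commodity at a time, so it gives up these savings, and its ratio is of the order of the largest load. They also explain why network flow algorithms resist generalisation to coupled commodities. We show that one geometric invariant of the loading configurations governs how much of the savings an efficient algorithm can guarantee.

**Problem description.** There are a set $V$ of $n$ sites and $d$ types of cargo. We count a trailer with its part as one item of the part's type, and an empty trailer as one item of the trailer's type. This is a unimodular change of the coordinates of [VAK97], with the plane coordinate left out.

An *aircraft* is a finite set $A\subset\mathbb N^d$ of admissible loads. Let $q_k=\max_{a\in A}a_k\ge1$. As in [VAK97], we always assume that the *preferred* loads $je_k$, $0\le j\le q_k$, are admissible. Given supplies $b_v\in\mathbb Z^d$ that sum to zero, the problem is

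$$\text{(IPA)}\qquad \min\sum_{u,v,a}c_{uv}x_{uva}\quad\text{s.t.}\quad\sum_{v,a}(x_{uva}-x_{vua})\,(1,a)=(0,b_u)\ \ \forall u\in V,\qquad x\ge0\text{ integer}.$$

We assume that $c$ is symmetric. After taking shortest paths and merging sites at distance zero, $c$ is a metric with positive integer values. If only $c_{uv}\le\kappa c_{vu}$ is known, our upper bounds grow by a factor $\kappa$.

For $z\in\mathbb Z^d$, let $g(z)$ be the minimum of $\sum_a|t_a|$ over integers $t_a$ with $\sum_at_aa=z$. Real coefficients give a norm $\|z\|$ on $X=\mathbb R^d$. Since $|z_k|\le q_k\|z\|$, the preferred loads show that

$$\|z\|\le g(z)\le d(\|z\|+1).\tag{1}$$

A *flow* assigns values $f_{uv}=-f_{vu}$ to pairs of sites, and its *boundary* is $\partial f(u)=\sum_vf_{uv}$. We write $g(f)=\sum_ec_eg(f_e)$ and $\|f\|=\sum_ec_e\|f_e\|$, and $|f|=\sum_ec_e|f_e|$ for scalar flows. Let OPT be the minimum of $g(f)$ over integer flows with $\partial f=b$. Every loaded flight can be followed by an empty return flight, so the optimum of IPA lies between OPT and $2\,\mathrm{OPT}$. From now on we work with OPT.

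Our invariant is

$$\lambda=\lambda(A)=\min\Big\{\max_{z\in A}\sum_{a\in A}|\varphi_a(z)|\ :\ \varphi_a\in X^*,\ \ \sum_{a\in A}\varphi_a(z)\,a=z\ \ \forall z\in X\Big\}.\tag{2}$$

Evaluation on $A$ embeds $X^*$ isometrically in $\ell_\infty^A$, and (2) is the least norm of a projection onto the image. So $\lambda$ is the absolute projection constant of $X^*$, and $1\le\lambda\le\sqrt d$ by the theorem of Kadec and Snobar [KS71]. An aircraft that limits only the total number of items has $\lambda=1$. An aircraft with one slot for each type has $\lambda=\Theta(\sqrt d)$.

We prove that, for every fixed aircraft, ratio $O(\lambda+\log d)$ is attainable (Theorem 4.1), and that ratio $\delta\lambda$ is not, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 5.5). Ratio $O(\sqrt d)$ is also attainable when $A$ is part of the input, provided that removing items from a load keeps it admissible.

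**Related literature.** The algorithm of [VAK97] has ratio $O(\ell^{\max})$, where $\ell^{\max}$ is the size of the largest configuration. For a fixed aircraft, the buy-at-bulk method of Awerbuch and Azar [AA97], with the tree embeddings of [FRT04], gives ratio $O(\log n)$. Neither ratio is bounded in terms of $d$. Constant ratios are known for single-sink buy-at-bulk [GMM09], and a ratio logarithmic in the number of terminal pairs for the non-uniform problem [GH26]. In IPA, however, one type of cargo has many interchangeable sources and sinks.

The hardness factors of Andrews [And04] for buy-at-bulk are powers of $\log n$, and the set cover problem inside IPA gives a factor logarithmic in $d$. We know of no earlier hardness factor polynomial in $d$. This also applies to the special case of single-commodity robust network design with $d$ scenarios [CJL+16].

Several of our tools come from elsewhere. Clustering by a random radius and a random order is from [CKR04, FRT04], paths serve as cluster centres in [Sid10], and the passage from average to expected stretch is from [CCG+98]. The charging in Lemma 2.2 is modelled on analyses of light spanners [CW18, LS23]. Lipschitz extension and projection constants were linked to the removal of Steiner vertices in [MM10]. Composing a gap instance with a unique game follows [MNRS08], and sampling constraints follows [Tre01, LM24].

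Section 2 treats fractional flows. Section 3 shows how to move all supplies onto a short forest, and Section 4 assembles the algorithm. The lower bound is proved in Section 5. In Sections 2–4 all hidden constants are absolute.

## 2 The LP Relaxation of IPA

In Section 2.1 we show that forbidding transshipment costs at most a factor $\lambda$. In Section 2.2 we show that a fractional flow between the vertices of a short tree can be rounded with constant loss.

It is convenient to join every two sites $u,v$ by an interval of length $c_{uv}$. We call the resulting space $M$, and denote its path metric by $c$ as well. Points of $M$ may be used as extra sites at no cost. Indeed, cut each interval at a uniformly random point, and move every point to the site on its side of the cut. This *retraction* increases no distance in expectation.

### 2.1 Removing Transshipment Sites

**Lemma 2.1** *Let $f$ be a real vector flow in a network, with boundary supported on a set $S$. Then there is a flow with the same boundary and cost at most $\lambda\|f\|$ that uses only pairs of $S$, each priced at its distance in the network.*

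**Proof.** Take optimal functionals in (2). By convexity, $\sum_a|\varphi_a(z)|\le\lambda\|z\|$ for all $z$. Decompose the scalar flow $\varphi_a(f)$ into cycles and paths between points of $S$. Drop the cycles and shortcut the paths to obtain $f_a$. Then $\sum_af_a\,a$ has boundary $\partial f$ and cost at most $\sum_a|\varphi_a(f)|\le\lambda\|f\|$. □

### 2.2 Rounding along a Tree

**Lemma 2.2** *Let $P$ be a tree on points of $M$, and let $f$ be a real vector flow between its vertices with integer boundary. In polynomial time we can find an integer flow in $M$ with the same boundary, and flights that carry it at cost $O(\|f\|+d^3c(P))$.*

**Proof.** We first reroute $f$ into a network $H$ of length $O(d)\,c(P)$. Edges of $H$ are shortest paths of $M$ and may be subdivided. We maintain a tree $Z\subseteq H$, starting from $H=Z=P$. There is one round for each relevant power $s$ of 8, in increasing order. It handles the edges of $f$ with length in $(s/8,s]$. At its start, every vertex of $P$ is within distance $s$ of $Z$ in $H$.

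*Trimming.* Keep those points of $Z$ that are midpoints of a path of length $2s$ in $Z$, or only the centre of $Z$ if there are none. Every removed point is within $s$ of the remaining tree. If this tree has $j$ leaves (a single point has none), then length at least $js$ was removed, and the tree consists of at most $2j$ unbranched paths. Mark its leaves and branch points, or its single point, and mark points at spacing $s$ along each unbranched path.

*Rerouting.* Replace each edge $uv$ of the round by a path in $H$ from $u$ to a mark $u'$, the *chord* $u'v'$, and a path in $H$ from a mark $v'$ to $v$. These have lengths at most $3s$, $7s$ and $3s$. If $u'$ and $v'$ are within $24s$ in $Z$, use $Z$ instead of the chord. The cost of the edge grows by a constant factor.

Suppose that $w$ marks are incident with the remaining chords. Write the flow on the chords as a nonnegative combination of directed flights. Its boundary is fixed by $dw$ equations, so a basic solution that costs no more uses at most $dw$ chords. Add these to $H$.

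*Shortening.* Choose $i_0\in\{0,\dots,31\}$ at random. On each unbranched path, call the open stretch from position $is$ to $(i+8)s$ a *gap* if $i\equiv i_0 \pmod{32}$ and the stretch fits in the path. The components of $Z$ without the gaps are *blocks*. A mark lies in a gap with probability less than $1/4$.

All but $O(j)$ of the $w$ marks are further than $32s$ from both ends of their path. Fix one of the original chords at each such mark. With probability at least $1/2$ neither of its ends is in a gap. In that case the mark lies in a block of length $24s$, and the chord leads to another block.

So for some $i_0$, at least $(w-O(j))/50$ blocks meet chords between blocks. These chords contain a forest on the blocks with at least $(w-O(j))/100$ edges. Add it to $H$ and $Z$, and delete equally many gaps from $Z$ so that $Z$ remains a tree. Each exchange saves length $s$, and all vertices of $P$ remain within $8s$ of $Z$.

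In this round $Z$ loses length $\Omega(ws)$ and $H$ gains length $O(dws)$. Hence $c(H)=O(d)\,c(P)$ at the end. Only the marks and gaps that are used need to be computed.

Finally, round each coordinate of the flow to an integer flow in $H$ that differs by at most 1 on every edge. On an edge $e$, write the real value $f_e$ optimally with at most $d$ loads, and truncate the coefficients to integers. The rest of the rounded value has norm at most $2d$. By (1), the edge needs at most $\|f_e\|+d(2d+1)$ loaded flights. □

## 3 Consolidating the Supplies

To apply Lemma 2.2, we must first move the supplies onto a forest of length about $\mathrm{OPT}/d^3$. Section 3.1 constructs the curves along which they travel, Section 3.2 defines the routes, and Section 3.3 bounds their cost. Throughout, $F$ is a nonempty forest on $V$ and $D\ge2$. We identify a point with its indicator vector.

**Definition 3.1** A *scheme* for $F$ consists of the following.

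1. A forest $P$ on points of $M$. Its vertices are *hubs*, and a *direct edge* is a pair of hubs in one component, with its length in $M$.
2. A network $W$ that contains the hubs and the direct edges. Every path of $W$ between hubs $p,q$ has length at least $c(p,q)$, and no path joins different components of $P$.
3. For each site $v$, a scalar integer flow $R(v)$ in $M$ and an integer vector $h(v)$ on the nodes of $W$, such that
$$u-v=\partial\big(R(u)-R(v)\big)+h(u)-h(v)\qquad\forall\,uv\in F.\tag{3}$$
4. For each pair $e=uv$ of sites, a flow $T_e$ on direct edges and a flow $T'_e$ in $W$, with $\partial(T_e+T'_e)=h(u)-h(v)$.

We put $\alpha_e=|R(u)-R(v)|+|T_e|$ and $\beta_e=|T'_e|$.

Only $\beta_e$ will be multiplied by $\lambda$. For now we fix rational weights $y_e>0$ on all pairs of sites, with $y_e\ge1$ on $F$, and put $Y=\sum_ey_ec_e$.

### 3.1 Strands

The *scales* are $1,2,4,\dots,\bar r$, where $\bar r$ is the first power of two above twice the diameter of $V$.

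Let $Q$ be a simple path of sites, viewed as a curve in $M$, whose ends are at distance at least $r$. A *strand* $\sigma$ of *size* $s_\sigma$ is an arc of $Q$ from a point $p$ to the first later point at distance $s_\sigma$ from $p$. Let $\sigma(t)$ be its first point at distance $t$ from $p$. A dyadic subinterval $[t,t+\tau]$ of $[0,s_\sigma]$ defines the arc from $\sigma(t)$ to $\sigma(t+\tau)$, with *size* $\tau$ and *anchor* $\sigma(t)$. This arc is *tight* if its ends are within distance $8\tau$.

We grow a tree of tight arcs, which we call *pieces*. The root is the strand of size $r$ at the start of $Q$, and it has *generation* 0. A piece of size $\tau$ is treated as follows.

1. If it lies within one edge of $Q$, it is a *leaf*. If not, and $\tau\le r/(4n)$, it is *abandoned*.
2. Otherwise, if both halves of its interval define tight arcs, these are its children.
3. Otherwise one half has ends more than $4\tau$ apart, so the piece contains a point further than $2\tau$ from its anchor. Starting at the anchor, we can therefore cut four consecutive strands of size $\tau/2$ from the piece. These are its children, and they belong to the next generation.

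A piece of size $\tau$ in generation $j$ has *mass* $2^{-j}\tau$. Its children together have the same mass. Abandoned pieces contain distinct sites in their interiors, so the leaves have total mass at least $3r/4$. We will use three geometric facts.

- **(G1)** The anchors of all descendants of a piece of size $\tau$ are within $8\tau$ of its anchor.
- **(G2)** A ball of radius $\rho$ contains the anchors of at most $2\rho/\tau+1$ pieces of size $\tau$ of one strand.
- **(G3)** Join the anchors of a strand in order, and call this path its *track*. Between anchors $p,q$ the track has length at most $8c(p,q)$.

For (G1), note that a child has half the size and its anchor is within $4\tau$. The other two follow from tightness and from $c(\sigma(t),\sigma(t'))\ge|t-t'|$.

Put $\ell_0=1/(64n\bar r)$.

**Lemma 3.2** *In polynomial time we can find strands $\sigma$ with their pieces and with weights $w_\sigma>0$, and for every scale $r$ lengths $\ell_0\le\ell^r_e\le2c_e$ that are nonincreasing in $r$, such that:*

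*(a) $\sum_\sigma w_\sigma s_\sigma=O(Y)$.*

*(b) If $c_{uv}\ge r$, every path of sites from $u$ to $v$ has $\ell^r$-length at least $c_{uv}/16$.*

*(c) For each $r$, the amounts $y_e(\ell_e^r-\ell_0)$ with $c_e\le r$ can be distributed over pieces of size $r$ anchored within $9r$ of both ends of $e$, so that a piece of $\sigma$ receives at most $w_\sigma r$.*

*(d) If $e\in F$ and $r\le c_e$, a strand of size $r$ and weight 1 is anchored at each end of $e$.*

**Proof.** Start with $\ell_e=\ell_0$ and process the scales downwards. At scale $r$, repeat the following while some simple path $Q$ has ends at distance at least $r$ and $\ell(Q)<r/8$. Then record $\ell^r=\ell$. This gives (b).

Build the tree of $Q$. Let $m_{ej}$ be the mass of the leaves of generation $j$ inside the edge $e$. The size of a piece is at most its length, so $m_{ej}\le2^{-j}c_e$. Call $(e,j)$ *open* if $\ell_e\le2^{-j}c_e$. The other pairs have total mass at most $2\ell(Q)<r/4$, so the open ones have mass at least $r/2$. Choose $j$ whose open pairs have mass at least $r/(4(j+1)^2)$.

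For all open $(e,j)$, raise $\ell_e$ by $wm_{ej}/y_e$. Here $w$ is the largest power of two that keeps these lengths at most $2^{1-j}c_e$. Retain the strands of generations $i\le j$, with weights $2^{-i}w$. Some length grows by a factor $3/2$, so there are polynomially many iterations.

An iteration adds at most $(j+1)wr$ to $\sum w_\sigma s_\sigma$, and at least $wr/(4(j+1)^2)$ to $\sum y_e\ell_e$. All iterations with a given $j$ together add at most $2^{1-j}Y$ to the latter sum. Thus
$$\sum_\sigma w_\sigma s_\sigma\le\sum_{j\ge0}8(j+1)^32^{-j}\,Y=O(Y).$$

For (c), a leaf inside $e$ has size at most $c_e\le r$, and every root used for $\ell^r$ has size at least $r$. Assign the contribution of each leaf to its ancestor of size $r$ (possibly itself), and use (G1).

For (d), add the required strands inside $e$, each consisting of a single piece. They contribute at most $4c(F)\le4Y$ to (a). □

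Let $S_\tau(z,\rho)$ be the set of strands that have a piece of size $\tau$ anchored within $\rho$ of $z$. Write $w(S)$ for the weight of a set of strands, and put $\eta=1/1600$.

An edge of $F$ is *idle* at scale $r$ if one of its ends $u$ has $w(S_r(u,12r))<\eta$. By (d), an idle edge is shorter than $r$. Let $c_r$ be the shortest path pseudometric on $V$ for the lengths $\ell^r$, with the idle edges given length zero.

**Lemma 3.3** *For all sites $u,v$ we have $c(u,v)\le32\,c_r(u,v)+r$.*

**Proof.** Cut a simple path from $u$ to $v$ into stretches, each ending at the first site at distance at least $r$ from its start. The ends of the remainder are less than $r$ apart. A stretch whose ends are at distance $\rho\ge r$ has $\ell^r$-length at least $\rho/16$.

Suppose that the stretch contains an idle edge, and let the end $u'$ witness this. Every edge of the stretch has an end within $3r$ of $u'$. By (c), (G2) and $y_e\ge1$, the idle edges of the stretch have $\ell^r$-length at most $25\eta r+n\ell_0\le r/32$. So the stretch keeps length at least $\rho/32$. □

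### 3.2 A Random Scheme

Draw independently a threshold $\xi$ uniform in $[\eta/2,\eta]$, a radius $\rho_r$ uniform in $[2r,3r]$ for each scale, and an exponential *time* of rate $w_\sigma$ for each strand. A strand is *bought* if its time is at most $1/D$.

The *label* of a set $S$ of strands is *void* if $w(S)<\xi$. Otherwise it is $*$ if $S$ contains a bought strand, and the earliest strand of $S$ if not. So there are three *kinds* of label. If $S\subseteq S'\subseteq S''$ and $S,S''$ have the same label, or the same kind of label, then so has $S'$.

A site $x$ *sees* a piece at scale $r$ and radius $\rho\in[0,5r]$ if the piece has size $r/2$, $r$ or $2r$, and its anchor is within $30r$ of a site $v$ with $c_r(x,v)\le\rho$. By Lemma 3.3 the anchor is then within $200r$ of $x$. The *label of $x$ at scale $r$* is the label of the set of strands of which $x$ sees a piece at radius $\rho_r$. At scale $\bar r$ all labels are void.

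*The forest.* The hubs are the anchors of the bought strands. Link two bought strands $\sigma,\sigma'$ if they have anchors within $10^4\min(s_\sigma,s_{\sigma'})$. Take the tracks of the bought strands and a spanning forest of the links, and remove any cycles to obtain $P$. Rooting the forest of links and charging each link to its child gives

$$\mathbb E\,c(P)=O\Big(\sum_\sigma s_\sigma w_\sigma/D\Big)=O(Y/D).\tag{4}$$

All bought strands of size at least $r/2$ with an anchor within $2000r$ of a given point lie in one component of $P$.

*The network.* If $x$ has label $*$ at scale $r$, then $W$ gets a node $x_r$. Join it by edges of length $201r$ to the anchors of the pieces of bought strands that $x$ sees at radius $\rho_r$. If $x_r$ and $x'_r$ are attached to the same component, join them by an edge of length $32c_r(x,x')$, and identify them if this length is zero. Lemma 3.3 gives condition 2 of Definition 3.1.

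*The routes.* If the label of $x$ at scale $r$ is $*$, its *position* $\pi_r(x)$ is $x_r$. If the label is a strand, $\pi_r(x)$ is the first anchor along that strand among the pieces that $x$ sees. We also put $\pi_{1/2}(x)=x$, and treat this position as lying on a private strand.

*Step* $r$ leads from scale $r$ to scale $2r$. If one of the two labels is void, put $R_r(x)=0$ and $h_r(x)=0$. Otherwise $R_r(x)$ is the following unit flow, oriented along the step.

- If both labels are the same strand, it follows the track between the two positions.
- If they are different strands, it joins the two positions directly.
- If one is a strand with position $p$ and the other is $*$, it joins $p$ and the nearest anchor $p^*$ of a bought strand of size at least $r/2$. Ties are broken by a fixed rule.
- If both are $*$, it is zero.

In these four cases define $h_r(x)$ by $\partial R_r(x)+h_r(x)=\pi_r(x)-\pi_{2r}(x)$. Then $|R_r(x)|=O(r)$ by (G3), and $h_r(x)$ is the boundary of a path of length $O(r)$ in $W$. Let $R(x)=\sum_rR_r(x)$ and $h(x)=\sum_rh_r(x)$.

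**Lemma 3.4** *Equation (3) holds.*

**Proof.** Let $uv\in F$. If $uv$ is idle at scale $r$, then $c_r(u,v)=0$, so $u$ and $v$ have the same label and position. If it is not idle, neither site is void at any of the scales $r/2$, $r$, $2r$.

Hence $u$ and $v$ are void at the same scales, and their positions agree at every non-void scale next to a void one. They are not void at scale 1, by (d). For $x\in\{u,v\}$, the vector $x-\partial R(x)-h(x)$ telescopes to a signed sum of positions at scales next to void ones. It is therefore the same for $u$ and $v$. □

### 3.3 Quality of the Scheme

We use the two functions
$$\psi_0(w)=\Pr[\xi\le w]-e^{-w/D},\qquad\psi_1(w)=\ln\frac{w+\eta}{w+D}.$$
Both are nondecreasing, with derivative $O(1/(w+\eta))$. Their ranges have lengths $\Gamma_0=2$ and $\Gamma_1=\ln(D/\eta)$. Put
$$S_r^-(x)=S_r(x,30r),\qquad S_r^+(x)=\bigcup_{r/2\le\tau\le4r}S_\tau(x,400r),\qquad\Delta^i_r(x)=\psi_i\big(w(S_r^+(x))\big)-\psi_i\big(w(S_r^-(x))\big).$$

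**Lemma 3.5** *For each pair $e=xx'$, the flows $T_e$ and $T'_e$ can be chosen such that*
$$\mathbb E\,\alpha_e=O\Big(c_e+\sum_{r\ge c_e}\ell^r_e\Delta^1_r(x)\Big),\qquad\mathbb E\,\beta_e=O\Big(c_e+\sum_{r\ge c_e}\ell^r_e\Delta^0_r(x)\Big).$$

**Proof.** Say that $x$ and $x'$ *disagree* at a scale if they have different labels, or the same strand as label but different positions. Call a step $r\ge c_e$ *bad* if they disagree at scale $r$ or $2r$, and their four labels at these scales are not all equal. Call it *very bad* if their labels are of different kinds at one of these scales. Let $r_1$ be the last bad step and $r_0\le r_1$ the last very bad one. If there is no such step, take the least scale that is at least $c_e$.

At scales $r>r_1$ the two sites have the same label. Let $C_r$ be the track from $\pi_r(x)$ to $\pi_r(x')$ if this label is a strand, and zero otherwise. Then $R_r(x)-R_r(x')=C_r-C_{2r}$ for $r>r_1$. Since $|C_{2r_1}|=O(r_1)$, we get $|R(x)-R(x')|=O(r_1)$.

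At scales $r>r_0$ the labels are of the same kind. Let $B_r=x_r-x'_r$ if they are $*$, and $B_r=0$ otherwise. For $r>r_0$ we have $h_r(x)-h_r(x')=B_r-B_{2r}$, apart from two corrections.

- A step between a strand and $*$ contributes the difference of the two hubs $p^*$. This is the boundary of a direct edge of length $O(r)$, and it vanishes unless the step is bad.
- A step between void and $*$ contributes the boundary of an edge of $W$ of length at most $32\ell^r_e$.

Put corrections of the first sort into $T_e$. Put those of the second sort into $T'_e$, together with paths of total length $O(r_0)$ for $B_{2r_0}$ and for the steps up to $r_0$. Then $\alpha_e=O(r_1)$ and
$$\beta_e\le O(r_0)+32\sum_{r\ge c_e}\ell^r_e\,\mathbf 1[\text{the label of $x$ changes kind in step }r].$$

It remains to estimate probabilities. Fix $r\ge c_e$, write $\ell=\ell_e^r\le2r$, and let $r'\in\{r,2r\}$. As $\rho$ runs through $[0,5r']$, the sets of strands seen by $x$ at scale $r'$ form a deterministic chain between $S_r^-(x)$ and $S_r^+(x)$. Include these two sets in the chain, and let $\nu$ be the number of changes of label along it.

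When a set grows from weight $w\ge\eta/2$ to weight $w'$, a non-void label changes only if the old set has no bought strand and a new strand is earliest. This has probability
$$e^{-w/D}-\frac w{w'}e^{-w'/D}\le\int_w^{w'}e^{-s/D}\Big(\frac1D+\frac1s\Big)ds=O\big(\psi_1(w')-\psi_1(w)\big).$$
The density of $\xi$ is also $O(\psi_1')$. Hence $\mathbb E\,\nu=O(\Delta_r^1(x))$.

Now fix $\xi$ and the times. If $\nu=0$, all four labels are equal and the step is not bad. In general, the pieces seen by $x'$ at radius $\rho_{r'}$ lie between those seen by $x$ at radii $\rho_{r'}-\ell$ and $\rho_{r'}+\ell$. So a disagreement requires $\rho_{r'}$ to be within $\ell$ of a radius where the label of $x$ changes, or where $x$ first sees a piece of one of the at most $\nu+1$ strands that occur as labels. For $\nu\ge1$ there are $O(\nu)$ such radii, by (G2). Thus step $r$ is bad with probability $O(\ell\Delta^1_r(x)/r)$.

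The labels of $S_r^-(x)$ and $S_r^+(x)$ differ in kind with probability at most $\Delta_r^0(x)$. This bounds the probability that $x$ changes kind in step $r$. The kind changes at most twice along a chain, so the step is very bad with probability $O(\ell\Delta_r^0(x)/r)$. Summing over $r$ proves both bounds. □

**Lemma 3.6** *Choose an end $x_e$ of every pair $e$. For $i=0,1$,*
$$\sum_ey_e\sum_{r\ge c_e}\ell^r_e\Delta^i_r(x_e)=O(\Gamma_iY).$$

**Proof.** Write $\psi(S)$ for $\psi_i(w(S))$. The initial lengths $\ell_0$ contribute at most $\Gamma_iY$. Distribute the rest as in Lemma 3.2(c).

For a strand $\sigma$ and $t\in[0,s_\sigma)$, consider the pieces of $\sigma$ whose half-open interval contains $t$. Their sizes are consecutive powers of two. Let $z=z(\sigma,t)$ be the anchor of the smallest. By (G1), a site charged to the piece of size $r$ is within $17r$ of $z$. Put
$$\mathcal I_r(z)=S_r(z,10r),\qquad\mathcal O_r(z)=\bigcup_{r/2\le\tau\le4r}S_\tau(z,420r).$$
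The rest is then at most
$$\sum_\sigma w_\sigma\int_0^{s_\sigma}\sum_r\big[\psi(\mathcal O_r(z))-\psi(\mathcal I_r(z))\big]\,dt,\tag{5}$$
where $r$ runs over the scales that are sizes of pieces containing $t$.

Let $K=2^9$. The at most nine terms with $r>s_\sigma/K$ sum to at most $9\Gamma_i$. For the others we use the following consequence of (G1).

> (†) A strand of size at least $Kr$ that has a piece of size at most $4r$ anchored within $2Kr$ of $z$ belongs to $\mathcal I_{Kr}(z)$.

Call a piece $J$ *young* at scale $r$ if its size is in $[r/2,4r]$ and its strand has size less than $Kr$. Let $w_J$ be the weight of its strand. By (†) and the bound on the derivative,
$$\psi(\mathcal O_r(z))-\psi(\mathcal I_r(z))\le\big[\psi(\mathcal I_{Kr}(z))-\psi(\mathcal I_r(z))\big]+O(1)\sum_J\frac{w_J}{w(\mathcal I_{Kr}(z))+\eta},$$
where $J$ runs over the young pieces anchored within $420r$ of $z$. The bracket telescopes over $r$ to at most $9\Gamma_i$.

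For the last term, fix $r$ and $J$. Let $\mathcal U$ be the set of strands $\sigma$ with $s_\sigma\ge Kr$ for which $J$ occurs at some $t$. By (G2), these $t$ have measure $O(r)$ on each strand. Every strand of $\mathcal U$ has a piece of size $r$ anchored within $848r$ of each point $z$ at which $J$ occurs. By (†), the denominator is therefore always at least $w(\mathcal U)$. So $J$ contributes $O(w_Jr)$ to (5).

A strand $\sigma'$ has young pieces at $O(1)$ scales, and $O(s_{\sigma'}/r)$ of them at scale $r$. Hence (5) is $O(\Gamma_i\sum_\sigma w_\sigma s_\sigma)=O(\Gamma_iY)$. □

**Theorem 3.7** *In expected polynomial time we can compute a list of schemes for $F$, each with $c(P)=O(c(F)/D)$, such that for every pair $e$ the average of $\alpha_e$ over the list is $O(\log D)\,c_e$ and the average of $\beta_e$ is $O(c_e)$.*

**Proof.** Let $\mathrm{str}_e=(\alpha_e/\log_2D+\beta_e)/c_e$. Maintain multipliers on the pairs, initially 1, and let $p_e$ be the multipliers normalised to sum 1. In each round take
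$$y_e=c(F)(p_e+n^{-2})/c_e+\mathbf 1[e\in F],$$
so that $Y\le3c(F)$. By (4), Lemmas 3.5 and 3.6, and Markov's inequality, a random scheme satisfies both $c(P)=O(c(F)/D)$ and $\sum_e(p_e+n^{-2})\mathrm{str}_e\le C$ with constant probability, for an absolute constant $C$. Sample, to polynomial precision, until this happens. Add the scheme to the list, and multiply the multiplier of $e$ by $1+\mathrm{str}_e/(Cn^2)\le2$.

The sum of the multipliers grows by a factor at most $1+n^{-2}$ per round. After $N=\lceil n^2\log_2n^2\rceil$ rounds, every $e$ satisfies $2^{\sum\mathrm{str}_e/(Cn^2)}\le n^2e^{N/n^2}$, where the sum is over the rounds. So its average stretch is at most $3C$. □

## 4 Constructing Solutions of IPA

We may assume $b\ne0$. Call a forest *balanced* if the supplies sum to zero on each of its components, isolated sites included. The support of an optimal flow contains a balanced forest of length at most OPT. The indicator of $\sum_{v\in S}b_v\ne0$ is a proper function in the sense of Goemans and Williamson [GW95], so their algorithm finds a balanced forest of at most twice the minimum length.

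> **procedure** IPAbyConsolidation($b$)
>
> 1. Compute a balanced forest $F$ with $c(F)\le2\,\mathrm{OPT}$.
> 2. Compute the schemes of Theorem 3.7 with $D=2d^3$.
> 3. For each scheme:
>    - ship $f^1=\sum_vR(v)\,b_v$;
>    - find a real flow $f^2$ on the direct edges with boundary $b-\partial f^1$ that minimises $\|f^2\|$;
>    - round $f^2$ on each component of $P$ by Lemma 2.2;
>    - retract all flights to $V$ and add empty return flights.
> 4. Return the cheapest plan.

*Algorithm 1: The Consolidation Algorithm.*

We say that $A$ is *closed under unloading* if $a'\in\mathbb N^d$ and $a'\le a\in A$ imply $a'\in A$.

**Theorem 4.1** *For every fixed aircraft, IPA with symmetric costs has a randomised algorithm with expected polynomial running time and expected ratio $O(\lambda+\log d)$. If $A$ is listed in the input and is closed under unloading, the same holds with ratio $O(\lambda+\log^2d)$. Both ratios are $O(\sqrt d)$.*

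**Proof.** Let $f^*$ be an optimal flow. Since $b=\partial f^*$, we have $f^1=\sum_{e=uv}(R(u)-R(v))f^*_{uv}$. By subadditivity, $g(f^1)\le\sum_e\alpha_eg(f_e^*)$.

The vector $b$ is also the boundary of a flow on $F$, so (3) gives
$$b-\partial f^1=\sum_vh(v)\,b_v=\partial\Big(\sum_eT_ef^*_e\Big)+\partial\Big(\sum_eT'_ef_e^*\Big).$$
This vector is supported both on $M$ and on the nodes of $W$, hence on the hubs. The boundary of the last flow is then supported on the hubs too. Applying Lemma 2.1 to it in $W$ shows that
$$\|f^2\|\le\sum_e(\alpha_e+\lambda\beta_e)\,g(f_e^*).$$

Averaged over the list, $g(f^1)=O(\log 2d)\,\mathrm{OPT}$ and $\|f^2\|=O(\lambda+\log d)\,\mathrm{OPT}$. The rounded flow costs $O(\|f^2\|+d^3c(P))=O(\|f^2\|+\mathrm{OPT})$.

It remains to turn each value $z$ of $f^1$ into flights. For fixed $A$, computing $g(z)$ is an integer program of fixed dimension, which is solvable in polynomial time [Len83]. If $A$ is closed under unloading, cover the positive and negative parts of $z$ separately by loads, and unload the surplus. Each part has a cover of size at most $g(z)$, and covering integer programs with $d$ constraints can be approximated within $O(\log 2d)$ [KY05]. This loss affects only $f^1$. □

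## 5 Hardness of Approximating IPA

We start from a flow for which transshipment is essential, and hide its transshipment sites in a unique game. If the game is far from satisfiable, the sites that a cheap plan uses form almost a forest, and on a forest transshipment saves only a constant factor. We use three published results.

- **(R)** The projection constant of a finite-dimensional normed space is the least $L$ such that every 1-Lipschitz map into it, defined on a subset of a finite metric space, has an $L$-Lipschitz extension. See [Rie06, Theorem 1.5], which builds on [Lin64].
- **(M)** There is an absolute constant $\mu\ge1$ such that every 1-Lipschitz map from a subset of a metric tree to a Banach space has a $\mu$-Lipschitz extension to the tree [Mat90].
- **(U)** For every $\varepsilon>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish unique games of value at least $1/3$ from those of value at most $\varepsilon$ [KMS23]. Here each constraint requires the values of two distinct variables to correspond under a given permutation of $\Sigma$. The value of a game is the largest fraction of constraints that can be satisfied.

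### 5.1 The Reduction

**Lemma 5.1** *There is a directed multigraph $G_0$ with positive integer lengths $c_e$ of sum $C_0>0$, loads $a_e\in A$, a set $T$ of terminals, and a map $\phi:T\to X^*$, with the following properties. The map $\phi$ is 1-Lipschitz for the undirected distance in $G_0$. The flow that carries $a_e$ on each arc $e$ has a boundary $b^0$ supported on $T$, and*
$$\sum_{s\in T}\phi(s)(b^0_s)\ge\lambda C_0/2.$$

**Proof.** By (R), there are a finite metric space $(U,c)$, a subset $T$ and a 1-Lipschitz map $\phi:T\to X^*$ for which the linear system
$$\Phi|_T=\phi,\qquad(\Phi(s)-\Phi(s'))(a)\le\tfrac\lambda2\,c(s,s')\quad\forall s\ne s',\ a\in A$$
is infeasible. Farkas' lemma gives multipliers $x_{ss'a}\ge0$ whose flow has boundary $b^0$ supported on $T$, with $\sum\phi(s)(b^0_s)>\frac\lambda2\sum c(s,s')x_{ss'a}$. The inequality is strict and the conservation equations are rational. So we may take $x$ integer, round the lengths up to rationals, and scale them together with $\phi$ to integers. Take $x_{ss'a}$ arcs from $s$ to $s'$ with load $a$. □

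Let $G_0$ have $m_0$ arcs, and let $\Theta$ be an integer that bounds all $c_e$ and all $\|\phi(s)\|$. We choose constants in the following order: a large multiple $m$ of 4, the degree bound $\Delta=2(mm_0)^2$, a large integer $t$, and a small $\varepsilon$. With $\Sigma$ from (U), we then put $B=\lceil\log_2|\Sigma|\rceil+2$ and $n_0=mm_0\Delta^B$.

Given a unique game, repeat every constraint four times. Make $n_0\deg(u)$ copies of each variable $u$. Let $I$ be the set of all copies, and let $N=|I|$.

We build a graph $G$ whose *nodes* are the pairs $(s,i)$, with $s$ a vertex of $G_0$ and $i\in I$. For each arc $e=ss'$ we draw $mN$ independent *samples*. A sample consists of a random constraint with a random orientation, and independent random copies $i,i'$ of its two variables. Each of $i,i'$ is uniform on $I$. If $s$ is a terminal, replace $i$ by an independent uniform element of $I$, and do likewise for $s'$.

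Process the samples in order. Add an edge of length $c_e$ between $(s,i)$ and $(s',i')$, unless one of these nodes already has degree $\Delta$ or the edge closes a cycle of at most $B$ edges. The first exception has probability at most $2mm_0/\Delta$ by Markov's inequality, and the second at most $\Delta^B/n_0$. So the expected number of discarded samples is at most $2N$.

A terminal node $(s,i)$ has one site, with supply $(m/4)\,b^0_s$. Every other node has one site for each letter of $\Sigma$, with supply zero. Over each edge of $G$ we place $|\Sigma|$ *links* of the same length. They join the sites whose letters correspond under the sampled constraint, with the letter ignored at a terminal node. The cost of flying between two sites is the minimum of $\Theta$ and their distance along links.

### 5.2 Games of High Value

**Lemma 5.2** *If the game has value at least $1/3$, then $\mathrm{OPT}\le mNC_0$ with probability at least $2/3$.*

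**Proof.** Fix an assignment, and a set of exactly one quarter of the constraints, all of which it satisfies. Call a sample *good* if its constraint is in this set. For each good sample of an arc $e$ that was not discarded, send $a_e$ along the link selected by the assignment. The expected cost is at most $mNC_0/4$.

Consider a node $(s,i)$ and an arc $e$ at $s$. The number of good samples of $e$ at this node is binomial with some mean $mp$ and variance at most $m$. If $s$ is a terminal, then $p=1/4$. Otherwise $p$ is the fraction of chosen constraints at the variable of $i$. In both cases $p$ does not depend on $e$, so the means give exactly the required supply.

The deviations and the discarded samples therefore leave $O(N\sqrt m)$ misplaced items in expectation, with a constant that depends only on $G_0$ and $A$. Each item can be flown alone at cost at most $\Theta$. For large $m$ the expected total cost is at most $mNC_0/3$, and Markov's inequality applies. □

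### 5.3 Games of Low Value

Put $Z=\lambda mNC_0$. Call a graph *thin* if it consists of at most $Z$ links between non-terminal sites and contains at most $t$ sites of each node.

**Lemma 5.3** *If the game has value at most $\varepsilon$, then with probability at least $1-2^{-N}$ every thin graph can be made a forest by deleting at most $N/t$ links.*

**Proof.** Let $H$ be thin. Let $H_j$ have the sites of $H$ and those of its links that lie over the first $j$ samples. Call a component *large* if it has at least $B$ sites, and *small* otherwise. Let $L_j$ be the set of sites in large components of $H_j$. Call sample $j$ *critical* if a link of $H$ over it has both ends in $L_{j-1}$.

The links of $H$ over one sample form a matching, so a simple path in $H$ projects to a walk in $G$ without backtracking. As $G$ has girth more than $B$, a small component of $H_{j-1}$ contains at most one end of a link over sample $j$. Hence a sample that is not critical adds only bridges. A critical one raises the cycle rank by at most $t$. If $H$ violates the lemma, it has at least $N/t^2$ critical samples.

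We describe the sets $L_j$ by a short *script*, from which $L_j$ can be computed once the first $j$ samples are known. A small component that enters $L_j$ does so through its only new link. There are two cases.

- The other end of the link is in $L_{j-1}$. The script names it among the at most $2t$ sites of $L_{j-1}$ at the ends of the sample.
- Two small components merge into a large one. The script names the link by a letter of $\Sigma$. This happens at most $2Z/B$ times.

In both cases the script then lists the new sites by a depth-first search, with $O(\log\Delta)$ bits per site. This suffices because a site and an incident edge of $G$ determine the next site. Since $B\ge\log_2|\Sigma|$, the script has length at most $C'N$, where $C'$ does not depend on $\varepsilon$ or $\Sigma$.

Now fix a script. If it is invalid or lists more than $t$ sites of a node, we empty the lists from then on. Given the earlier samples, let $p$ be the probability that the constraint and copies of sample $j$, for an arc $ss'$, match two listed sites. We claim that $p\le4t^2\varepsilon$. For each variable, choose independently one of $s,s'$, a random copy, and a random index in $\{1,\dots,t\}$. Assign the letter listed there, if there is one. In expectation this satisfies a fraction at least $p/(4t^2)$ of the constraints, which proves the claim.

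By a union bound over scripts and sets of critical samples, the lemma fails with probability at most
$$2^{C'N}\,2^{mm_0N}\,(4t^2\varepsilon)^{N/t^2}.$$
For small $\varepsilon$ this is at most $2^{-N}$. □

**Lemma 5.4** *If the conclusion of Lemma 5.3 holds, then $\mathrm{OPT}\ge Z/(16(2\mu+1))$.*

**Proof.** We may assume $\mathrm{OPT}\le Z$. Write an optimal flow as loaded flights, and split every flight shorter than $\Theta$ into flights along links. There are at most $Z$ flights. Call a node *heavy* if more than $t$ link flights touch its sites, and *light* otherwise. At most $2Z/t$ nodes are heavy.

The used links between light non-terminal nodes form a thin graph. Delete at most $N/t$ of them to obtain a forest on the sites of these nodes. The deleted links carry at most $N$ flights.

For each used link from this forest to a terminal node $(s,i)$, attach a new leaf with value $\phi(s)$. Paths in the resulting trees project to walks of the same length in $G_0$, so the leaf values are 1-Lipschitz on each tree. Extend them by (M). Then retract radially onto the ball of radius $\Theta$ in $X^*$, which is a 2-Lipschitz operation. This defines $\Phi$ on the trees that have such leaves. Put $\Phi=\phi(s)$ at terminal sites and $\Phi=0$ at all other sites.

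For a site $v$, let $\chi(v)$ be the distance in $G$ from its node to the heavy nodes, divided by $\Theta$ and capped at 1. Put $\Psi=\chi\Phi$. We bound the change of $\Psi$, in the norm of $X^*$, along a flight.

- On an undeleted link of length $c_e$ between light nodes it is at most $(2\mu+1)c_e$.
- On a link with a heavy end it is at most $c_e$.
- On any other flight it is at most $2\Theta$. Such a flight has length $\Theta$ or uses a deleted link.

Every load has norm at most 1, so
$$\sum_v\Psi(v)(b_v)\le(2\mu+1)\,\mathrm{OPT}+2\Theta N.$$

If $\chi$ were identically 1, the left side would be at least $Z/8$ by Lemma 5.1. At most $2Z\Delta^\Theta/t$ nodes have $\chi<1$, and each changes the sum by an amount bounded in terms of $m$ and $G_0$. For large $t$ the total change is at most $N$. Finally, $m\ge16(2\Theta+1)$ gives $(2\Theta+1)N\le Z/16$, and the lemma follows. □

**Theorem 5.5** *There is an absolute constant $\delta>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no aircraft $A$ for which IPA with symmetric costs has a randomised polynomial time algorithm with expected ratio $\delta\lambda(A)$.*

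**Proof.** For fixed $A$ the reduction takes polynomial time. By Lemmas 5.2–5.4, with probability at least $2/3$ the optimum of IPA is at most $2mNC_0$ for games of high value, and at least $\lambda mNC_0/(16(2\mu+1))$ for games of low value. For small $\delta$, Markov's inequality shows that an algorithm with expected ratio $\delta\lambda$ distinguishes the two cases with bounded error. By (U) this implies $\mathrm{NP}\subseteq\mathrm{BPP}$. □

### 5.4 The Threshold

**Corollary 5.6** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and symmetric costs. The best randomised polynomial time ratio for IPA is $\Theta(\lambda)$ for every fixed aircraft with $\lambda\ge\log d$. For the worst aircraft with $d$ types of cargo it is $\Theta(\sqrt d)$, and $A=\{0,1\}^d$ attains this order.*

**Proof.** By Theorems 4.1 and 5.5, it suffices to bound $\lambda(\{0,1\}^d)$ from below. Taking the trace in (2) gives $d=\sum_a\varphi_a(a)\le\sqrt d\sum_a\|\varphi_a\|_2$. A uniformly random $z\in\{\pm1\}^d$ has $\|z\|\le2$. By Khintchine's inequality,
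$$2\lambda\ge\mathbb E\sum_a|\varphi_a(z)|\ge\frac1{\sqrt2}\sum_a\|\varphi_a\|_2\ge\sqrt{d/2}.\qquad\square$$

The lower bound persists when trailers are only recycled, as in the application of [VAK97]. Take $d/2$ parts, each with its own trailer type, and an aircraft with one slot for each trailer type. Give the loaded trailers supplies $b$ and the empty ones supplies $-b$. Within a factor 2, this is the instance $b$ for the aircraft $\{0,1\}^{d/2}$.

For $A=\{0,1\}^d$ we also have $\|z\|_\infty\le g(z)\le2\|z\|_\infty$. Under the same hypothesis, $\Theta(\sqrt d)$ is therefore the threshold for undirected single-commodity robust network design with integer capacities and a fixed number $d$ of scenarios.

Two cases remain open. For aircraft with $\lambda=o(\log d)$ our bounds do not match, and we prove no upper bound for costs of unbounded asymmetry. Our constants are large, and we have not tested the algorithm on data.

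## References

[AA97] Awerbuch, B. and Azar, Y. Buy-at-bulk network design. In Proc. *38th FOCS* (1997).

[And04] Andrews, M. Hardness of buy-at-bulk network design. In Proc. *45th FOCS* (2004).

[CCG+98] Charikar, M., Chekuri, C., Goel, A., Guha, S., and Plotkin, S. Approximating a finite metric by a small number of tree metrics. In Proc. *39th FOCS* (1998).

[CJL+16] Cacchiani, V., Jünger, M., Liers, F., Lodi, A., and Schmidt, D. R. Single-commodity robust network design with finite and Hose demand sets. *Math. Program.* **157** (2016).

[CKR04] Calinescu, G., Karloff, H., and Rabani, Y. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* **34** (2004).

[CW18] Chechik, S. and Wulff-Nilsen, C. Near-optimal light spanners. *ACM Trans. Algorithms* **14** (2018).

[FRT04] Fakcharoenphol, J., Rao, S., and Talwar, K. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.* **69** (2004).

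[GH26] Gholami, I. and Hajiaghayi, M. Nonuniform buy-at-bulk network design: tight approximation and LP integrality gap. arXiv:2611.06894, 2026.

[GMM09] Guha, S., Meyerson, A., and Munagala, K. A constant factor approximation for the single sink edge installation problem. *SIAM J. Comput.* **38** (2009).

[GW95] Goemans, M. X. and Williamson, D. P. A general approximation technique for constrained forest problems. *SIAM J. Comput.* **24** (1995).

[KMS23] Khot, S., Minzer, D., and Safra, M. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Ann. of Math.* **198** (2023).

[KS71] Kadec, M. I. and Snobar, M. G. Certain functionals on the Minkowski compactum. *Mat. Zametki* **10** (1971).

[KY05] Kolliopoulos, S. G. and Young, N. E. Approximation algorithms for covering/packing integer programs. *J. Comput. Syst. Sci.* **71** (2005).

[Len83] Lenstra, Jr., H. W. Integer programming with a fixed number of variables. *Math. Oper. Res.* **8** (1983).

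[Lin64] Lindenstrauss, J. On nonlinear projections in Banach spaces. *Michigan Math. J.* **11** (1964).

[LM24] Lee, E. and Manurangsi, P. Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs. In Proc. *ITCS* (2024).

[LS23] Le, H. and Solomon, S. A unified framework for light spanners. In Proc. *55th STOC* (2023).

[Mat90] Matoušek, J. Extension of Lipschitz mappings on metric trees. *Comment. Math. Univ. Carolin.* **31** (1990).

[MM10] Makarychev, K. and Makarychev, Y. Metric extension operators, vertex sparsifiers and Lipschitz extendability. In Proc. *51st FOCS* (2010).

[MNRS08] Manokaran, R., Naor, J., Raghavendra, P., and Schwartz, R. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. In Proc. *40th STOC* (2008).

[Rie06] Rieffel, M. A. Lipschitz extension constants equal projection constants. *Contemp. Math.* **414** (2006). arXiv:math/0508097.

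[Sid10] Sidiropoulos, A. Optimal stochastic planarization. In Proc. *51st FOCS* (2010).

[Tre01] Trevisan, L. Non-approximability results for optimization problems on bounded degree instances. In Proc. *33rd STOC* (2001).

[VAK97] Verweij, B., Aardal, K., and Kant, G. On an integer multicommodity flow problem from the airplane industry. Technical report, Utrecht University, 1997.
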